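\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[T1]{fontenc}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\iv}{\mathrm{iv}}
\newcommand{\df}{\mathrm{df}}

\begin{document}

\title{A short input-output convergence proof for constrained coalition games of USV swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Yuwen, Zhou, Luan, Wen, and Huang on distributed Nash equilibrium (NE) seeking by two swarms of unmanned surface vehicles (USVs) with unknown parameters and bounded disturbances. The proof follows one signal, the sum of the auxiliary position and the auxiliary velocity. When the pseudogradient is evaluated at this signal, all estimation errors merge into one term with finite $L^2$ gain from the auxiliary velocity, and damping absorbs that term. The pose error of each vessel is then the output of a stable first-order filter with a square-integrable input, so it tends to zero. The game is assumed feasible, and the original task weight conditions and graph connectivity and balance conditions are retained. Convergence holds for arbitrary positive estimation and tracking gains, provided that the damping gain exceeds an explicit threshold depending on the estimation gains. The original gain conditions imply this inequality, so the theorem is recovered in full.
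\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} two swarms of unmanned surface vehicles (USVs) oppose each other, every vessel shares an objective with its teammates while responding to the other side. Coalition games describe this situation by treating each swarm as one player whose cost is assembled from those of its members \cite{Ye}. Distributed methods for reaching a Nash equilibrium (NE) of such games are available under coupling constraints \cite{Zeng,Deng} and for Euler-Lagrange agents with aggregative costs \cite{Huang}.

Yuwen, Zhou, Luan, Wen, and Huang \cite{Source} proposed a strategy that handles local and shared inequality constraints, partial information, unknown hydrodynamic parameters, and disturbances with unknown bounds. Their main result \cite[Thm.~2]{Source} states that the vessels converge to the unique NE under four explicit gain inequalities. Its proof, the only earlier one known to us, first characterizes the equilibria of the whole auxiliary system. It then differentiates a joint Lyapunov function for the primal, dual, and estimator states and bounds nine cross terms separately. Finally, it shows that the multipliers, accelerations, and regressors are bounded, and applies Barbalat's lemma twice.

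The tools for a shorter argument have earlier sources. Romano and Pavel \cite{Romano} and Bianchi and Grammatico \cite{Bianchi} designed NE seeking laws for double integrators around a predicted action, namely position plus a multiple of velocity. Passivity was applied to NE seeking with action estimates in \cite{Gadjov} and to multiplier dynamics in \cite{Yamashita,LiPavel}. The gradient tracker of \cite{Source} is a proportional-integral consensus estimator \cite{Freeman}, and its vessel controller is of Slotine-Li type \cite{Slotine}. Finite-gain estimates, and the passage from a square-integrable filtered error to a vanishing tracking error, are classical \cite{Desoer,Ortega}.

In \cite{Romano,Bianchi}, the agents evaluate their gradients at estimates of the predicted action. The agents of \cite{Source} do not. This paper observes that they can be analyzed as though they did, because the discrepancy is controlled by the auxiliary velocity alone. The contributions are the following.
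\begin{enumerate}
\item Let $y$ be the sum of the auxiliary position and velocity. Written in terms of $y$, the energy inequality has a single cross term. The two estimators stay outside the energy function and enter through one number, their $L^2$ gain.
\item The vessel poses are a filtered version of the same $y$, up to a square-integrable input. This makes the boundedness and uniform continuity arguments unnecessary. One elementary lemma on linear systems serves for the action estimator, the gradient tracker, and the final limit.
\item Under the weight and graph assumptions of \cite{Source}, and with strict feasibility weakened to feasibility, one inequality on the four positive gains suffices. The gain conditions of \cite{Source} imply it.
\end{enumerate}
The model, the strategy, and the estimator error coordinates come from \cite{Source}, and the energy functions below are parts of the Lyapunov functions used there. No result of that paper is assumed.

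Section~\ref{sec:pre} collects the elementary tools. Section~\ref{sec:model} recalls the model, and Section~\ref{sec:ne} constructs the NE and its multipliers. Section~\ref{sec:main} states the strategy and proves the theorem. Section~\ref{sec:end} closes the paper.

\textit{Notations}. The symbol $\|\cdot\|$ stands for the Euclidean or the induced norm, $\otimes$ for the Kronecker product, and $\one$ for a vector of ones. Vectors are stacked by $\col$ and matrices by $\diag$. Dropping an index means stacking over it, as in $\eta=\col\{\eta_{ij}\}$ and $B=\diag\{B_{ij}\}$. Vector inequalities and $\sgn$ act entrywise. For a signal $u$, put $\|u\|_T=(\int_0^T\|u\|^2dt)^{1/2}$, so that $u\in L^2$ means $\sup_T\|u\|_T<\infty$. An $O(1)$ term is a constant that may depend on the data, the gains, and the initial state, but not on $T$.

\section{Preliminaries}\label{sec:pre}

\subsection{Graph Theory}
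The Laplacian of a connected undirected graph is positive semidefinite, with kernel $\operatorname{span}\{\one\}$ and range $\one^{\perp}$. If $\bar{\cL}$ is the Laplacian of a strongly connected, weight-balanced digraph, then $\bar{\cL}+\bar{\cL}^{\top}$ is the Laplacian of a connected weighted undirected graph.

\subsection{Projection Operator}
Let $u^+$ be the projection of $u$ onto the nonnegative orthant, and let $u^-=u^+-u\ge0$. Vectors $a,h$ are called \emph{complementary} if $a\ge0$, $h\ge0$, and $a^{\top}h=0$. For such a pair and every $u$,
\begin{equation}\label{eq:comp}
(u^+-a)^{\top}(h-u^-)=h^{\top}u^++a^{\top}u^-\ge0 .
\end{equation}

\subsection{Stable Linear Systems}
The next lemma is standard (see, e.g., \cite{Desoer}).

\begin{lemma}\label{lem:lin}
Let $\dot u=Au+f$ on $[0,\infty)$ with $f$ continuous, and let $PA+A^{\top}P\preceq-cI$ for some $P\succ0$ and $c>0$. Then
\[
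\|u\|_T\le\frac{2\|P\|}{c}\|f\|_T+O(1).
\]
If $f\in L^2$, then $u(t)\to0$.
\end{lemma}

\begin{proof}
For the first claim, integrate
\begin{align*}
\tfrac{d}{dt}(u^{\top}Pu)&\le-c\|u\|^2+2\|P\|\|u\|\|f\|\\
&\le-\tfrac{c}{2}\|u\|^2+\tfrac{2}{c}\|P\|^2\|f\|^2 .
\end{align*}
If $f\in L^2$, then $u,\dot u\in L^2$. Thus $\|u\|^2$ and its derivative are both integrable, which forces $\|u\|^2\to0$.
\end{proof}

\section{USV Swarm Confrontation Model}\label{sec:model}
There are $N=2$ swarms. Swarm $i$ has $m_i$ vessels, of which the first $m_i^{\iv}\ge1$ are intrusive and the other $m_i^{\df}\ge1$ are defensive. Put $n=m_1+m_2$. Throughout, $k=3-i$ is the opponent of $i$.

\subsection{USV Dynamics}
Vessel $j$ of swarm $i$ has pose $x_{ij}=\col\{p_{ij},\phi_{ij}\}$, with position $p_{ij}\in\R^2$ and heading $\phi_{ij}\in\R$. In this subsection the indices $ij$ are suppressed. The dynamics are
\[
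\dot x=\Psi\nu,\qquad M\dot\nu=-\Pi(\nu)\nu-\Phi\nu+\tau+d,
\]
where $\Psi$ is the rotation through $\phi$ about the third axis and $\tau$ is the control. The disturbance is measurable, with $\|d(t)\|\le\tilde d$ for an unknown constant $\tilde d$. The matrices $M=M^{\top}\succ0$ and $\Phi$ are constant, $\Phi+\Phi^{\top}\succeq0$, and $\Pi(\nu)$ is skew-symmetric and linear in $\nu$. All three are known linear functions of an unknown constant vector $\mu\in\R^9$. Their entries, listed in \cite{Source}, play no further role.

Set $E=\Psi M\Psi^{\top}$ and $C=\Psi M\dot\Psi^{\top}+\Psi(\Pi+\Phi)\Psi^{\top}$. Substituting $\nu=\Psi^{\top}\dot x$ gives
\begin{equation}\label{eq:el}
E\ddot x+C\dot x=\Psi(\tau+d).
\end{equation}
Here $E\succeq\lambda_{\min}(M)I$, and for all $u,u'\in\R^3$,
\begin{align}
u^{\top}(\tfrac12\dot E-C)u&=-u^{\top}\Psi\Phi\Psi^{\top}u\le0,\label{eq:skew}\\
Eu+Cu'&=\Upsilon(x,\dot x,u,u')\mu,\label{eq:reg}
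\end{align}
where \eqref{eq:reg} defines the known continuous regressor $\Upsilon$.

\subsection{Confrontation Objectives and Constraints}
Let $o_i$ be the command center of swarm $i$, and let $\bar p_i^{\iv}$ and $\bar p_i^{\df}$ be the centroids of its two formations. Weights $l_{ijr}$, offsets $\Delta_{ij}$, and desired headings $\tilde\phi_{ij}$ are fixed. An intrusive vessel has cost
\begin{align*}
J_{ij}={}&l_{ij1}\|p_{ij}-o_k\|^2-l_{ij2}\sum_{j'=1}^{m_k}\|p_{ij}-p_{kj'}\|^2\\
&+l_{ij3}(\phi_{ij}-\tilde\phi_{ij})^2+l_{ij4}\|p_{ij}-\bar p_i^{\iv}-\Delta_{ij}\|^2 .
\end{align*}
A defensive vessel is assigned a fixed opposing intruder $j'=\sigma_i(j)$ and has cost
\begin{align*}
J_{ij}={}&l_{ij1}\|p_{ij}-\tfrac12(p_{kj'}+o_i)\|^2+l_{ij2}\|p_{ij}-p_{kj'}\|^2\\
&+l_{ij3}(\phi_{ij}-\phi_{kj'}-\pi)^2\\
&+l_{ij4}\|p_{ij}-\bar p_i^{\df}-\Delta_{ij}\|^2+l_{ij5}\|\bar p_i^{\df}-o_i\|^2 .
\end{align*}
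The geographic and supply line constraints on swarm $i$ are
\begin{equation}\label{eq:con}
B_{ij}x_{ij}\le b_{ij}\ \ \text{for all }j,\qquad\sum_{j=1}^{m_i}(G_{ij}x_{ij}-g_{ij})\le0,
\end{equation}
where $B_{ij}x_{ij}=\col\{p_{ij},-p_{ij}\}$, $G_{1j}=[1,0,0]$, $G_{2j}=[-1,0,0]$, $b_{ij}\in\R^4$, and $g_{ij}\in\R$.

\subsection{Coalition Game Formulation}
Write $\x_i=\col\{x_{i1},\ldots,x_{im_i}\}$ and $\x=\col\{\x_1,\x_2\}$. Swarm $i$ minimizes $J_i=m_i^{-1}\sum_jJ_{ij}$ over the polyhedron $\mathcal X_i$ defined by \eqref{eq:con}. Its members communicate over a graph with Laplacian $\cL_i$, and $\cL=\diag\{\cL_1,\cL_2\}$. All $n$ vessels also communicate over a digraph with Laplacian $\bar{\cL}$.

\begin{assumption}\label{as:feas}
The set $\mathcal X=\mathcal X_1\times\mathcal X_2$ is nonempty.
\end{assumption}

\begin{assumption}\label{as:graph}
Both swarm graphs are undirected and connected. The digraph on all vessels is weight-balanced and strongly connected.
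\end{assumption}

Assumption~\ref{as:feas} is weaker than its counterpart in \cite{Source}, which asks for a strictly feasible point.

\section{Nash Equilibrium Analysis}\label{sec:ne}
This section supplies the static facts that the convergence theorem refers to. It is included for completeness and essentially follows \cite{Source}.

\begin{definition}
A profile $\x^\star\in\mathcal X$ is an NE if, for each $i$, $\x_i^\star$ minimizes $J_i$ over $\mathcal X_i$ when $\x_k=\x_k^\star$.
\end{definition}

Let $F=\col\{\nabla_{\x_1}J_1,\nabla_{\x_2}J_2\}$. The costs are quadratic, so the maps $\nabla_{\x_i}J_{ij}$ have a common Lipschitz constant $\ell>0$, and $F$ is $\sqrt N\ell$-Lipschitz.

For $s\in\{\iv,\df\}$, let $W_{ir}^s$ be the diagonal matrix of the weights $l_{ijr}$ in formation $s$, and put $Z_i^s=I-\one\one^{\top}/m_i^s$. Let $\Sigma_i\in\{0,1\}^{m_i^{\df}\times m_k^{\iv}}$ select the intruder assigned to each defender. Define
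\begin{align*}
A_i^{\iv}&=W_{i1}^{\iv}-m_kW_{i2}^{\iv}+Z_i^{\iv}W_{i4}^{\iv}Z_i^{\iv},\\
A_i^{\df}&=W_{i1}^{\df}+W_{i2}^{\df}+Z_i^{\df}W_{i4}^{\df}Z_i^{\df}+\frac{\tr W_{i5}^{\df}}{(m_i^{\df})^2}\one\one^{\top},\\
H_i&=\begin{bmatrix}W_{i2}^{\iv}\one\one^{\top}&W_{i2}^{\iv}\one\one^{\top}\\-(\frac12W_{i1}^{\df}+W_{i2}^{\df})\Sigma_i&0\end{bmatrix}\in\R^{m_i\times m_k},
\end{align*}
and, with $A_i=\diag\{A_i^{\iv},A_i^{\df}\}$,
\[
\mathcal J=\begin{bmatrix}2A_1/m_1&2H_1/m_1\\2H_2/m_2&2A_2/m_2\end{bmatrix}.
\]
In this notation, the weight conditions of \cite{Source} take the following form.

\begin{assumption}\label{as:lmi}
The weights are positive, $\mathcal J+\mathcal J^{\top}\succ0$, and $Y_i:=4m_iW_{k3}^{\iv}-m_k\Sigma_i^{\top}W_{i3}^{\df}\Sigma_i\succ0$ for $i=1,2$.
\end{assumption}

\begin{lemma}\label{lem:ne}
Under Assumptions~\ref{as:feas}--\ref{as:lmi}, there is $\hbar>0$ such that
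\begin{equation}\label{eq:mono}
(\x-\x')^{\top}(F(\x)-F(\x'))\ge\hbar\|\x-\x'\|^2
\end{equation}
for all $\x,\x'\in\R^{3n}$, and there is exactly one NE $\x^\star$. Moreover, there are $\omega^\star,\lambda^\star,\rho^\star$ with
\begin{equation}\label{eq:kkt}
F(\x^\star)+B^{\top}\omega^\star+G^{\top}\lambda^\star=0,\qquad\cL\lambda^\star=0,
\end{equation}
such that $\omega^\star$ is complementary to $h_\omega=b-B\x^\star$ and $\lambda^\star$ is complementary to $h_\lambda=g-G\x^\star+\cL\rho^\star$.
\end{lemma}

\begin{proof}
The Jacobian of $F$ is constant and does not couple positions with headings. Differentiating the costs shows that its position part is $\mathcal J\otimes I_2$. The quadratic form of its heading part is the sum over $i$ of
\begin{multline*}
\frac{2}{m_k}u^{\top}W_{k3}^{\iv}u+\frac{2}{m_i}v^{\top}W_{i3}^{\df}(v-\Sigma_iu)\\
=\frac{u^{\top}Y_iu}{2m_im_k}+\frac{2}{m_i}\big\|(W_{i3}^{\df})^{1/2}(v-\tfrac12\Sigma_iu)\big\|^2,
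\end{multline*}
where $u$ and $v$ are the heading increments of the intruders of $k$ and the defenders of $i$. Both quadratic forms are positive definite, which gives \eqref{eq:mono}.

In particular, $J_i$ is convex in $\x_i$. Hence $\x^\star\in\mathcal X$ is an NE exactly when $F(\x^\star)^{\top}(\x-\x^\star)\ge0$ on $\mathcal X$. Equivalently, $\x^\star$ is a fixed point of $\x\mapsto\operatorname{proj}_{\mathcal X}(\x-\frac{\hbar}{N\ell^2}F(\x))$. By \eqref{eq:mono}, this map contracts with factor $(1-\hbar^2/(N\ell^2))^{1/2}$, so it has a unique fixed point.

By Farkas' lemma, $-F(\x^\star)$ is a nonnegative combination of the normals of the active constraints. Let $\omega^\star$ collect the coefficients of the geographic constraints, and let every $\lambda_{ij}^\star$ be the coefficient of the supply constraint of swarm $i$. This gives \eqref{eq:kkt} and the first complementarity. Since $\cL_i$ has range $\one^{\perp}$, some $\rho^\star$ makes each entry of $h_\lambda$ equal to the mean supply slack of its swarm. This gives the second.
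\end{proof}

\section{Distributed Robust Control Strategy}\label{sec:main}

\subsection{Strategy Design}
The strategy of \cite{Source} has positive gains $\alpha,\beta,\gamma,\kappa$. In stacked form, its auxiliary position $\eta$, auxiliary velocity $\vartheta$, and multipliers obey
\begin{subequations}\label{eq:aux}
\begin{align}
\dot\eta&=\vartheta,\qquad\dot\vartheta=-\alpha\vartheta-R\xi-B^{\top}w^+-G^{\top}\lambda^+,\label{eq:prim}\\
\dot\omega&=B\vartheta-\omega+w^+,\qquad w:=\omega+B\eta-b,\label{eq:om}\\
\dot\lambda&=\lambda^-+G(\eta+\vartheta)-g-\cL\lambda^+-\cL\rho,\label{eq:la}\\
\dot\rho&=\cL\lambda^+.
\end{align}
\end{subequations}
Here $\xi_{ij}\in\R^{3m_i}$ is the estimate of $\nabla_{\x_i}J_i$ held by vessel $ij$, and $R$ keeps the $j$-th three-dimensional block of each $\xi_{ij}$.

Each vessel also holds an estimate $\chi_{ij}\in\R^{3n}$ of $\eta$, in which its own block is $\eta_{ij}$ by definition. Let $\Xi$ be the matrix that deletes these $n$ own blocks from $\chi$. With $\bL=\bar{\cL}\otimes I_{3n}$ and $\Gamma_{ij}=\nabla_{\x_i}J_{ij}(\chi_{ij})$, the estimators are
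\begin{subequations}\label{eq:est}
\begin{align}
\Xi\dot\chi&=-\kappa\Xi\bL\chi,\label{eq:chi}\\
\dot\xi_i&=-\beta\big(\xi_i+(\cL_i\otimes I)(\xi_i+\zeta_i)-\Gamma_i\big),\\
\dot\zeta_i&=\beta(\cL_i\otimes I)\xi_i .
\end{align}
\end{subequations}

Finally, set $q=\eta+\vartheta-\x$ and $e=\dot{\x}-q$. With $\Upsilon_{ij}$ evaluated at $(x_{ij},\dot x_{ij},\dot q_{ij},q_{ij})$, the control law is
\begin{equation}\label{eq:ctl}
\begin{aligned}
\tau_{ij}&=\Psi_{ij}^{\top}\big(-\gamma e_{ij}+\Upsilon_{ij}\hat\mu_{ij}-\hat d_{ij}\sgn(e_{ij})\big),\\
\dot{\hat\mu}_{ij}&=-\Upsilon_{ij}^{\top}e_{ij},\qquad\dot{\hat d}_{ij}=\|e_{ij}\|_1 .
\end{aligned}
\end{equation}
As in \cite{Source}, solutions are taken in the sense of Filippov, so $\sgn(0)$ may be any number in $[-1,1]$. System \eqref{eq:aux}--\eqref{eq:est} is globally Lipschitz and does not involve the vessels. Its solutions are therefore $C^1$ and exist for all $t\ge0$.

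\subsection{Convergence Analysis}
Assumptions~\ref{as:feas}--\ref{as:lmi} are in force from now on. Define
\[
y=\eta+\vartheta,\qquad\bar y=y-\x^\star,\qquad\varepsilon=R\xi-F(y),
\]
and let $\delta=B^{\top}(w^+-\omega^\star)+G^{\top}(\lambda^+-\lambda^\star)$. By \eqref{eq:prim}, \eqref{eq:kkt}, and the definition of $e$,
\begin{gather}
\dot y=-(\alpha-1)\vartheta-\big(F(y)-F(\x^\star)\big)-\delta-\varepsilon,\label{eq:y}\\
\tfrac{d}{dt}(\x-\x^\star)=-(\x-\x^\star)+\bar y+e.\label{eq:x}
\end{gather}
In view of \eqref{eq:x} and Lemma~\ref{lem:lin}, the whole task is to show that $\bar y$ and $e$ lie in $L^2$. The next two lemmas deal with $\delta$ and $\varepsilon$, each at a cost that involves only $\vartheta$.

\begin{lemma}\label{lem:mult}
There is a $C^1$ function $S(\omega,\lambda,\rho)\ge0$ such that $\bar y^{\top}\delta\ge\dot S-\frac14\|B\vartheta\|^2$ along \eqref{eq:aux}.
\end{lemma}

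\begin{proof}
Equations \eqref{eq:om} and \eqref{eq:la} rearrange to
\begin{align*}
B\bar y&=\dot\omega+(h_\omega-w^-),\\
G\bar y&=\dot\lambda+(h_\lambda-\lambda^-)+\cL\lambda^++\cL(\rho-\rho^\star).
\end{align*}
Take inner products with $w^+-\omega^\star$ and $\lambda^+-\lambda^\star$, respectively, and add. By \eqref{eq:comp}, $\cL\lambda^\star=0$, and $\cL\succeq0$,
\[
\bar y^{\top}\delta\ge(w^+-\omega^\star)^{\top}\dot\omega+(\lambda^+-\lambda^\star)^{\top}\dot\lambda+(\rho-\rho^\star)^{\top}\dot\rho .
\]
Now $w^+=\omega+(\dot\omega-B\vartheta)$ and $(\dot\omega-B\vartheta)^{\top}\dot\omega\ge-\frac14\|B\vartheta\|^2$. The claim therefore holds with
\begin{align*}
S={}&\tfrac12\|\omega-\omega^\star\|^2+\tfrac12\|\rho-\rho^\star\|^2\\
&+\tfrac12\|\lambda^+-\lambda^\star\|^2+(\lambda^\star)^{\top}\lambda^- .
\end{align*}
Indeed, the second line equals $\frac12\|\lambda^+\|^2-(\lambda^\star)^{\top}\lambda$ plus a constant, so it is $C^1$ with gradient $\lambda^+-\lambda^\star$.
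\end{proof}

The bound on $\varepsilon$ is expressed through the constants of \cite{Source}. The first is
\[
\lambda_{\bL}=\lambda_{\min}\big(\Xi(\bL+\bL^{\top})\Xi^{\top}\big).
\]
It is positive: $\bL+\bL^{\top}\succeq0$ annihilates only vectors of the form $\one\otimes u$, and such a vector is zero if its own blocks are zero.

Next, let the columns of $U_i$ be an orthonormal basis of $\one^{\perp}\subset\R^{m_i}$, and put
\[
M_i=\begin{bmatrix}-I-\cL_i&-\cL_iU_i\\U_i^{\top}\cL_i&0\end{bmatrix}\otimes I_{3m_i}.
\]
Diagonalizing $\cL_i$ splits $M_i$ into blocks $-1$ and $\left[\begin{smallmatrix}-1-s&-s\\s&0\end{smallmatrix}\right]$ with $s>0$. The latter have negative trace and positive determinant, so $M_i$ is Hurwitz. Fix any $P_i,Q_i\succ0$ with $P_iM_i+M_i^{\top}P_i=-Q_i$, and set
\begin{gather*}
c_p=\max_i\|P_i\|,\qquad c_q=\min_i\lambda_{\min}(Q_i),\\
\bar\ell=\ell\max_i\|M_i^{-1}\|.
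\end{gather*}

\begin{lemma}\label{lem:est}
For all $\beta,\kappa>0$, one has $\|\varepsilon\|_T\le K\|\vartheta\|_T+O(1)$, where $K=K_v+\ell K_z+\sqrt N\ell$ and
\[
K_z=\frac{2\sqrt n}{\kappa\lambda_{\bL}},\qquad K_v=\frac{2c_p\bar\ell}{\beta c_q}\big(1+\kappa\|\bL\|K_z\big).
\]
\end{lemma}

\begin{proof}
The own blocks of $\chi-\one\otimes\eta$ vanish, so this vector equals $\Xi^{\top}z$ with $z=\Xi(\chi-\one\otimes\eta)$. Since $\bL(\one\otimes\eta)=0$, equation \eqref{eq:chi} gives $\|\dot\chi\|\le\|\vartheta\|+\kappa\|\bL\|\|z\|$ and
\[
\dot z=-\kappa\Xi\bL\Xi^{\top}z-\Xi(\one\otimes\vartheta).
\]
Lemma~\ref{lem:lin} with $P=I$ yields $\|z\|_T\le K_z\|\vartheta\|_T+O(1)$.

Put $v_i=\col\{\xi_i,(U_i^{\top}\otimes I)\zeta_i\}+M_i^{-1}\col\{\Gamma_i,0\}$. Since $\cL_i=\cL_iU_iU_i^{\top}$, the other two equations in \eqref{eq:est} give
\[
\dot v_i=\beta M_iv_i+M_i^{-1}\col\{\dot\Gamma_i,0\}.
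\]
The stacked input has norm at most $\bar\ell\|\dot\chi\|$. Lemma~\ref{lem:lin} with $P=\diag\{P_i\}$ yields $\|v\|_T\le K_v\|\vartheta\|_T+O(1)$.

Let $\bar\Gamma_i=m_i^{-1}\sum_j\Gamma_{ij}$. In the equation $M_i\col\{u,u'\}=-\col\{\Gamma_i,0\}$, the lower row forces the $m_i$ blocks of $u$ to agree, and summing the upper row over the vessels shows that they equal $\bar\Gamma_i$. Thus the upper block of $v_i$ is $\xi_i-\one\otimes\bar\Gamma_i$, and $R\xi-\bar\Gamma$ is a subvector of $v$. Also,
\[
\|\bar\Gamma-F(\eta)\|^2\le\sum_{i,j}\frac{\ell^2}{m_i}\|\chi_{ij}-\eta\|^2\le\ell^2\|z\|^2,
\]
and $\|F(\eta)-F(y)\|\le\sqrt N\ell\|\vartheta\|$. Consequently $\|\varepsilon\|\le\|v\|+\ell\|z\|+\sqrt N\ell\|\vartheta\|$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:feas}--\ref{as:lmi} hold, let $\beta,\gamma,\kappa>0$, and let
\begin{equation}\label{eq:gain}
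\alpha>1+\frac{\|B\|^2}{4}+\frac{K^2}{4\hbar}.
\end{equation}
Then, for any initial state, every maximal solution of \eqref{eq:el} under \eqref{eq:aux}--\eqref{eq:ctl} exists for all $t\ge0$, and $\x(t)$ converges to the unique NE $\x^\star$. Condition \eqref{eq:gain} holds in particular if
\begin{subequations}\label{eq:old}
\begin{align}
\alpha&>2+\|B\|^2+\frac{2N\ell^2}{\hbar}+\frac n2+\bar\ell^2c_p^2(n+1)^2,\label{eq:olda}\\
\kappa&>\frac{2}{\lambda_{\bL}}\Big(\frac32+\frac{\ell^2}{\hbar}+\frac{\ell^2}{2}\Big),\label{eq:oldk}\\
\beta&>\frac1{c_q}\Big(\bar\ell^2c_p^2\kappa^2\|\bL\|^2+\frac1\hbar+\frac32\Big).\label{eq:oldb}
\end{align}
\end{subequations}
\end{theorem}

The gain conditions of \cite[Thm.~2]{Source} are \eqref{eq:old} and $\gamma>1/4$, so that theorem is a special case.

\begin{proof}
\textit{Step 1 ($\bar y\in L^2$)}: Put $\alpha_0=\alpha-1-\|B\|^2/4>0$ and
\[
V=\tfrac12\|\bar y\|^2+\tfrac12(\alpha-1)\|\eta-\x^\star\|^2+S\ge0 .
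\]
Take the inner product of \eqref{eq:y} with $\bar y$, and note that $\bar y^{\top}\vartheta=\frac12\frac{d}{dt}\|\eta-\x^\star\|^2+\|\vartheta\|^2$. By \eqref{eq:mono} and Lemma~\ref{lem:mult},
\[
\dot V\le-\hbar\|\bar y\|^2-\alpha_0\|\vartheta\|^2-\bar y^{\top}\varepsilon .
\]
Integrating and applying Lemma~\ref{lem:est} gives
\begin{align*}
\hbar\|\bar y\|_T^2&\le V(0)+\big(K\|\vartheta\|_T+O(1)\big)\|\bar y\|_T-\alpha_0\|\vartheta\|_T^2\\
&\le V(0)+O(1)\|\bar y\|_T+\frac{K^2}{4\alpha_0}\|\bar y\|_T^2 .
\end{align*}
Condition \eqref{eq:gain} says that $K^2/(4\alpha_0)<\hbar$. Hence $\|\bar y\|_T$ is bounded in $T$.

\textit{Step 2 ($e\in L^2$ and convergence)}: Fix a vessel and suppress its indices. By \eqref{eq:el}, \eqref{eq:reg}, and \eqref{eq:ctl},
\[
E\dot e=-Ce-\gamma e+\Upsilon(\hat\mu-\mu)-\hat d\sgn(e)+\Psi d .
\]
Let $W=\frac12e^{\top}Ee+\frac12\|\hat\mu-\mu\|^2+\frac12(\hat d-\tilde d)^2$. Every choice of $\sgn(0)$ gives $e^{\top}\sgn(e)=\|e\|_1\ge\|e\|$. So, by \eqref{eq:skew} and \eqref{eq:ctl}, almost everywhere
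\[
\dot W\le-\gamma\|e\|^2+e^{\top}\Psi d-\tilde d\|e\|_1\le-\gamma\|e\|^2 .
\]
Thus $e$, $\hat\mu$, and $\hat d$ are bounded for every vessel, and \eqref{eq:x} then bounds $\x$ and $\dot{\x}$ on bounded time intervals. The solution therefore exists for all $t\ge0$, and $\gamma\|e\|_T^2\le W(0)$ for every vessel. Lemma~\ref{lem:lin}, applied to \eqref{eq:x}, now gives $\x(t)\to\x^\star$.

\textit{Step 3 (\eqref{eq:old} implies \eqref{eq:gain})}: By \eqref{eq:oldk}, $\sqrt n/K_z$ exceeds both $3/2$ and $1+\ell^2/\hbar\ge2\ell/\sqrt\hbar$. By \eqref{eq:oldb}, $\beta c_q>a^2+1/\hbar\ge2a/\sqrt\hbar$ both for $a=1$ and for $a=c_p\bar\ell\kappa\|\bL\|$. Therefore
\[
K_z<\tfrac23\sqrt n,\quad\ell K_z<\tfrac12\sqrt{n\hbar},\quad K_v<\sqrt\hbar\,(c_p\bar\ell+K_z),
\]
and so $K/\sqrt\hbar<\ell\sqrt{N/\hbar}+\frac76\sqrt n+c_p\bar\ell$. By the Cauchy-Schwarz inequality,
\[
\frac{K^2}{\hbar}<\Big(\frac12+\frac{49}{18}+\frac14\Big)\Big(\frac{2N\ell^2}{\hbar}+\frac n2+4c_p^2\bar\ell^2\Big).
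\]
The first factor is less than $4$, and $4\le(n+1)^2$. Hence \eqref{eq:olda} gives \eqref{eq:gain}.
\end{proof}

\begin{remark}
The constant $K$ does not depend on $\alpha$. Arbitrarily slow estimators are thus admissible if the damping is large enough, whereas \eqref{eq:old} bounds $\kappa$ from below and requires $\beta$ to be at least of order $\kappa^2$. The restriction $\gamma>1/4$ in \cite{Source} comes from including $\frac12\|x_{ij}-\eta_{ij}\|^2$ in $W$, which \eqref{eq:x} makes unnecessary. The proof in \cite{Source} also shows along the way that $\lambda$ is bounded and that $\eta\to\x^\star$ and $e\to0$. These facts are not part of the theorem, and the argument above needs none of them.
\end{remark}

\section{Conclusion}\label{sec:end}
Under feasibility and the weight and graph assumptions of \cite{Source}, convergence of the USV swarms to the NE has been reduced to the square integrability of two signals. The deviation of the predicted action is square integrable because damping dominates the gain of the estimators. The filtered tracking error is square integrable by the usual adaptive energy estimate. The resulting gain condition is sufficient and covers all gains allowed in \cite{Source}. Convergence rates and constraint satisfaction during transients are not addressed.

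\end{document}
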